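# Spider Covers with Many Centers and Their Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spider is a set of arc-disjoint paths that leave a common center and end in distinct vertices. It covers a group of vertices if one of its paths ends in the group. For $n$ groups and one prescribed center, De Santis, Gargano, Hammar, Negro, and Vaccaro gave a 2-approximation for covering as many groups as possible, and a $(\log_2 n+1)$-approximation for covering all groups with the fewest spiders. We prove that, unless P = NP, neither guarantee extends to spiders that choose their own centers, even on trees. With $\beta=1-1/e$, the thresholds become $1/(1-e^{-\beta})\approx 2.134$ for maximum coverage by a given number of spiders, and $(1/\beta)\ln n\approx 1.097\log_2 n$ for covering. Greedy algorithms attain both. On trees we also determine how far additional time improves the covering ratio. Fix $0<\gamma<1$ and assume the randomized Exponential Time Hypothesis. Then the best ratio achievable on instances $I$ in randomized time $|I|^{O(n^\gamma)}$ is $\max\{1-\gamma,(1-2\gamma)/\beta\}\ln n$, up to an arbitrarily small multiple of $\ln n$. This exceeds the corresponding ratio for Set Cover exactly when $\gamma<1/(e+1)$.

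## 1. Introduction

Let $G=(V,E)$ be a digraph. A *spider* with *center* $c$ consists of arc-disjoint paths, its *legs*, that lead from $c$ to distinct vertices other than $c$, its *terminals*. In an undirected graph the legs must be edge-disjoint. The spider *covers* a set $D\subseteq V$ if one of its terminals lies in $D$.

Throughout, $\mathfrak D$ is an indexed family of $n$ subsets of $V$, called *groups*, and $C\subseteq V$ is a set of admissible centers. We study two problems.

*Multicenter Maximum Spider Problem (MMSP)*

Given $G$, $C$, $\mathfrak D$, and an integer $t$, find $t$ spiders with centers in $C$ that together cover as many groups as possible.

*Multicenter Spider Cover Problem (MSCP)*

Given $G$, $C$, and $\mathfrak D$, find the fewest spiders with centers in $C$ that together cover all groups.

Different spiders may share arcs and centers. For $C=\{s\}$, and with $t=1$ in the first problem, these are the Maximum Spider and Spider Cover Problems of De Santis et al. [1].

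### 1.1. Motivations

A spider describes what a source can transmit on one wavelength of an optical network, which is how [1] obtains an algorithm for multicasting to groups. If the message is stored at several servers, and each wavelength is given to one server, we get MSCP. Joining the servers to a new source does not model this situation, since one spider could then combine legs from different servers. Spiders with no prescribed center also occur in node-weighted Steiner trees [2] and in the placement of light-splitting switches [3].

There is a second reason to study these problems. The spider problems contain Maximum Coverage, Set Cover, and their versions with group budgets [4], and a main point of [1] is that this generality costs nothing in the approximation ratio. We show where that stops being true. Once the center is free, the difficulty of choosing the centers and the difficulty of choosing the legs compound.

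### 1.2. Results in Comparison with Previous Work

All approximation ratios are at least 1. For randomized algorithms, ratios and running times are taken in expectation. We write $|I|$ for the size of an instance, and we put

$$\beta=1-\frac1e,\qquad \rho(\gamma)=\max\Big\{1-\gamma,\ \frac{1-2\gamma}{\beta}\Big\}. \tag{1.1}$$

For one center, [1] obtains the ratios 2 and $\log_2 n+1$. Algorithms for coverage under a matroid constraint [5, 6] improve them to $1/\beta$, for any $t$, and $\ln n+1$. These leading constants are optimal unless P = NP [7–9]. To our knowledge, the bounds $1/\beta$ and $\ln n$ were also the best lower bounds available for many centers. We prove the following.

(1) For every $\varepsilon>0$, it is NP-hard to approximate MMSP within $1/(1-e^{-\beta})-\varepsilon$, even on trees (Theorem 2.6). In particular, ratio 2 is NP-hard to achieve.

(2) For every $\varepsilon>0$, it is NP-hard to approximate MSCP within $(1/\beta-\varepsilon)\ln n$, even on trees (Theorem 3.2). In particular, ratio $\log_2 n+1$ is NP-hard to achieve. Both this bound and the previous one are matched on all digraphs by the greedy method with an approximate choice at each step, whose analysis is well known (see Hochbaum and Pathria [10]). Thus the loss caused by the approximate choice cannot be avoided here by any method.

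(3) Fix $0<\gamma<1$ and $\varepsilon>0$. Under the randomized Exponential Time Hypothesis, MSCP on trees cannot be approximated within $(\rho(\gamma)-\varepsilon)\ln n$ in time $|I|^{O(n^\gamma)}$ (Theorem 3.3). A randomized algorithm with this running time achieves $(\rho(\gamma)+\varepsilon)\ln n+O(1)$ on trees (Theorem 3.8). For Set Cover, the corresponding coefficient is $1-\gamma$, by the algorithm of Cygan, Kowalik, and Wykurz [11] and the lower bound of Cygan, Halldórsson, and Kortsarz [12]. The function $\rho$ lies strictly above this line for $\gamma<1/(e+1)$ and coincides with it afterwards.

All the lower bounds come from one tree, built as a product of two set systems. The set systems themselves follow Feige [7], Moshkovitz [8], and [12]. The algorithm in (3) rounds a linear program of Sherali–Adams type [13]. Such programs were used for subexponential approximation of Set Cover in [14]. The last step of the rounding sparsifies a fractional solution and applies the Local Lemma, in the spirit of Srinivasan [15].

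## 2. The Multicenter Maximum Spider Problem

We begin with the upper bounds that follow from known results.

**Lemma 2.1.** *Given a list of centers $c_1,\dots,c_t$, possibly with repetitions, one can find in polynomial time spiders with these centers that cover at least $\beta$ times as many groups as the best such spiders.*

*Proof.* The terminal sets of the spiders with a given center form a matroid [1, Lemma 2.4 and Section 4]. Take the direct sum of the $t$ matroids on disjoint copies of $V$. The number of covered groups is a coverage function on its ground set. A fraction $\beta$ of the maximum of a coverage function over a matroid can be achieved in polynomial time [5, 6]. □

Call one application of Lemma 2.1 to the uncovered groups a *round*. If some $t$ spiders with the listed centers cover $\mathfrak D$, then $j$ rounds use $jt$ spiders and leave at most $ne^{-j}$ groups uncovered. This gives the ratio $\ln n+1$ for one center. When the centers are unknown, we choose one spider at a time.

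**Lemma 2.2.** *On arbitrary digraphs, MMSP and MSCP have polynomial-time algorithms with ratios $1/(1-e^{-\beta})$ and $(1/\beta)\ln n+1$, respectively.*

*Proof.* At each step, apply Lemma 2.1 to the uncovered groups and to each single center, and keep the best spider. Suppose that some $t$ spiders cover $\omega$ groups. Each step then closes at least a fraction $\beta/t$ of the difference between $\omega$ and the number of groups covered so far. After $j\ge1$ steps this difference is less than $\omega e^{-\beta j/t}$. Take $j=t$ for MMSP and $j=\lfloor(t/\beta)\ln n\rfloor+1$ for MSCP. □

### 2.1. Constructing the Tree

For a set system $\mathcal A$, let $\operatorname{cov}_{\mathcal A}(j)$ be the largest fraction of its elements that $j$ sets can cover. Let $\tau(\mathcal A)$ be the least number of sets covering all elements. An optimum is infinite if no cover exists.

Take set systems $\mathcal A=(U;A_1,\dots,A_m)$ and $\mathcal B=(Y;B_1,\dots,B_k)$ and positive integers $r,M$. The tree $G(\mathcal A,\mathcal B,r,M)$ starts from a path $s=s_1,\dots,s_m$. Each $s_i$ has one further neighbor $c_i$, called a *hub*. For every $\mu\in[M]$ and $j\in[r]$, we hang from $c_i$ a path with vertices

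$$v(i,\mu,j,1),\ \dots,\ v(i,\mu,j,k).$$

There are $n=M|U||Y|$ groups, one for each $(u,y,\mu)\in U\times Y\times[M]$:

$$D(u,y,\mu)=\{v(i,\mu,j,h):\ u\in A_i,\ j\in[r],\ y\in B_h\}. \tag{2.1}$$

The tree may be left undirected or oriented away from $s$. The set $C$ may be any set containing the hubs, for instance $V$. All our lower bounds hold for each of these choices.

**Lemma 2.3.** *Let $b=\operatorname{cov}_{\mathcal B}(r)+3/M$.*

*(i) If $\tau(\mathcal A)\le t$ and $\tau(\mathcal B)\le r$, then $t$ spiders centered at hubs cover all groups.*

*(ii) For any $T$ spiders there are sets $I(y,\mu)\subseteq[m]$, whose average size over $Y\times[M]$ is at most $bT$, such that $D(u,y,\mu)$ is covered if and only if $u\in\bigcup_{i\in I(y,\mu)}A_i$. In particular, covering all groups takes at least $\tau(\mathcal A)/b$ spiders.*

*Proof.* (i) Let $B_{h_1},\dots,B_{h_r}$ cover $Y$. For each $A_i$ in a smallest cover of $U$, use the spider with center $c_i$ and terminals $v(i,\mu,j,h_j)$ for all $\mu$ and $j$.

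(ii) Say that a terminal $v(i,\mu,j,h)$ *activates* the triples $(i,y,\mu)$ with $y\in B_h$. Let $I(y,\mu)$ consist of those $i$ for which $(i,y,\mu)$ is activated. The description of the covered groups follows from (2.1).

A spider centered at a hub has at most one terminal on each path hanging from that hub, and at most one other terminal. It therefore activates at most $M|Y|\operatorname{cov}_{\mathcal B}(r)+|Y|$ triples. Every other vertex has degree at most 3, so a spider centered there activates at most $3|Y|$ triples. Hence $\sum_{y,\mu}|I(y,\mu)|\le bTM|Y|$. If all groups are covered, every $I(y,\mu)$ indexes a cover of $U$, and so $bT\ge\tau(\mathcal A)$. □

### 2.2. The Hard Set Systems

A *Label Cover* instance consists of a bipartite graph $(X,W,F)$, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labeling $\sigma$ satisfies $f=(x,w)$ if $\pi_f(\sigma(x))=\sigma(w)$. Below, $\varphi$ is a 3SAT formula with $N$ clauses. We use the following theorem in the form stated in [12, Theorem 2.3].

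**Theorem 2.4** (Moshkovitz and Raz [16]). *Let $\delta\ge1/\operatorname{polylog}N$. One can transform $\varphi$ into a biregular Label Cover instance with at most $N^{1+o(1)}$ edges, degrees $\operatorname{poly}(1/\delta)$, and $|\Sigma|\le2^{\operatorname{poly}(1/\delta)}$, in time polynomial in $N$ and $|\Sigma|$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\delta$ of them.*

The next lemma is a variant of the reductions in [7, 8, 12, 17]. We prove it because we need both the number of elements and the coverage for every budget.

**Lemma 2.5.** *Fix $0<\varepsilon<1$ and $a>0$. From $\varphi$ one can construct a set system $\mathcal A$ and an integer $t$, with $\tau(\mathcal A)\le t$ whenever $\varphi$ is satisfiable, in either of the following ways.*

*(i) The construction takes polynomial time and has at most $N^{1+o(1)}$ elements. If $\varphi$ is unsatisfiable, then for every integer $j\ge0$,*

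$$\operatorname{cov}_{\mathcal A}(j)\le g(j/t),\qquad\text{where } g(\lambda)=1-e^{-\lambda}+\varepsilon\sqrt\lambda. \tag{2.2}$$

*(ii) The construction takes time $2^{\operatorname{polylog}N}$ and has at most $N^{1+a+o(1)}$ elements. If $\varphi$ is unsatisfiable, then $\tau(\mathcal A)>(1-\varepsilon)\,a\,t\ln N$.*

*Proof.* Apply Theorem 2.4, with $\delta$ to be chosen later. For $w\in W$, let $F(w)$ be the set of the $d$ edges at $w$, and let $\Omega_w$ be the set of all maps $u:\Sigma\to F(w)$. The universe is the disjoint union of sets $U_w\subseteq\Omega_w$, also chosen later. For $x\in X$ and $\sigma\in\Sigma$, define

$$A_{x,\sigma}=\bigcup_{f=(x,w)\in F}\{u\in U_w:\ u(\pi_f(\sigma))=f\},$$

and put $t=|X|$.

Suppose that a labeling $\sigma$ satisfies all edges. For $u\in U_w$, let $(x,w)$ be the edge $u(\sigma(w))$. Then $u\in A_{x,\sigma(x)}$. Hence $\tau(\mathcal A)\le t$.

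Now let $\varphi$ be unsatisfiable, and choose any $\lambda t$ sets. They give each $x$ a list $L_x$ of labels, of average size $\lambda$. For $f=(x,w)$, call a pair $(j,f)$ *marked* if $j\in\pi_f(L_x)$. Let $p_{w,j}$ be the fraction of edges $f\in F(w)$ for which $(j,f)$ is marked. Put $S_w=\sum_jp_{w,j}$ and $P_w=\max_jp_{w,j}$. For uniformly random $w$, we claim that

$$\mathbb E S_w\le\lambda,\qquad \mathbb E P_w\le\sqrt{\delta\lambda}. \tag{2.3}$$

The first inequality follows from biregularity. For the second, label each $w$ by a label $j_w$ attaining $P_w$, and each $x$ by a random member of $L_x$ (arbitrarily if $L_x$ is empty). Let $\chi_f$ indicate that $(j_w,f)$ is marked. The edge $f$ is satisfied with probability at least $\chi_f/|L_x|$, where $0/0=0$. By Cauchy–Schwarz,

$$(\mathbb E P_w)^2=(\mathbb E_f\chi_f)^2\le \mathbb E_f\big[\chi_f/|L_x|\big]\cdot\mathbb E_f|L_x|\le\delta\lambda .$$

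An element $u\in U_w$ is uncovered exactly when no pair $(j,u(j))$ is marked. The maps in $\Omega_w$ with this property form a product set, or *box*, whose density is

$$\prod_j(1-p_{w,j})\ \ge\ \exp\Big(-\frac{S_w}{1-P_w}\Big)\ \ge\ e^{-S_w}-P_w. \tag{2.4}$$

The middle term is read as 0 if $P_w=1$. The first inequality uses $1-p\ge e^{-p/(1-p)}$. The second uses $y^{1-P}\le(1-P)y+P\le y+P$, with $y$ equal to the middle term.

For (i), take $\delta=\varepsilon^2$ and $U_w=\Omega_w$. These sets all have the same constant size. Averaging (2.4) over $w$ and using (2.3) and convexity gives (2.2).

For (ii), put $\Lambda=a\ln N$, $\eta=\varepsilon/2$, and $\delta=\eta^4/(2\Lambda)$. Consider the boxes in $\Omega_w$ that have density at least $N^{-a}$ and are defined by at most $d\Lambda$ marked pairs. Their number is at most $Q=(d|\Sigma|+1)^{d\Lambda}=2^{\operatorname{polylog}N}$.

We choose $U_w$ to meet all these boxes. A random map lies in an expected fraction at least $N^{-a}$ of the boxes not yet met. The method of conditional expectations finds a map that does at least as well, in time $2^{\operatorname{polylog}N}$. Repeating this gives $|U_w|\le N^a\ln Q+1=N^{a+o(1)}$.

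Let $\lambda\le(1-\varepsilon)\Lambda\le(1-\eta)^2\Lambda$. By (2.3) and Markov's inequality,

$$\Pr[S_w>(1-\eta)\Lambda]\le1-\eta,\qquad \Pr[P_w>\eta]<\eta .$$

Some $w$ avoids both events. Its box is defined by $dS_w\le d\Lambda$ marked pairs, and has density at least $e^{-\Lambda}=N^{-a}$ by (2.4). So it contains an element of $U_w$, and that element is uncovered. □

We can now show that the first ratio in Lemma 2.2 is optimal.

**Theorem 2.6.** *For every $\varepsilon>0$, it is NP-hard to distinguish instances of MMSP on trees in which $t$ spiders cover all groups from those in which any $t$ spiders cover at most a fraction $1-e^{-\beta}+\varepsilon$ of the groups.*

*Proof.* We may assume $\varepsilon\le1/10$. Let $\mathcal A$ and $\mathcal B$ both be the system of Lemma 2.5(i), and put $r=t$ and $M=\lceil3/\varepsilon\rceil$. If $\varphi$ is satisfiable, then $t$ spiders cover all groups by Lemma 2.3(i).

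Otherwise $b\le g(1)+\varepsilon=\beta+2\varepsilon$. The function $g$ is increasing and concave. By Lemma 2.3(ii), the fraction of groups covered by $t$ spiders is at most

$$\mathbb E_{y,\mu}\,g\big(|I(y,\mu)|/t\big)\le g(\beta+2\varepsilon)\le1-e^{-\beta}+3\varepsilon .$$

Rescaling $\varepsilon$ completes the proof. □

## 3. The Multicenter Spider Cover Problem

By Lemma 2.3, the tree divides the Set Cover gap of $\mathcal A$ by $b$, while it multiplies the number of elements by $M|Y|$. For NP-hardness this second factor can be made negligible. Against time $|I|^{O(n^\gamma)}$, both systems must be large enough to resist the algorithm, which accounts for the term $2\gamma$ in (1.1). We first prove the lower bounds and then give the matching algorithm.

### 3.1. The Lower Bounds

**Theorem 3.1** (Moshkovitz [8], Dinur and Steurer [9]). *Fix $\varepsilon>0$ and $a\ge1$. In polynomial time one can transform $\varphi$ into an integer $t$ and a set system $\mathcal A$ on a universe $U$ with $|U|\ge N^a$. If $\varphi$ is satisfiable, then $\tau(\mathcal A)\le t$. Otherwise $\tau(\mathcal A)>(1-\varepsilon)t\ln|U|$.*

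The condition $|U|\ge N^a$ can be imposed because the size of the partition systems is a free parameter of that reduction; see [12, Lemma 3.3].

**Theorem 3.2.** *For every $\varepsilon>0$, it is NP-hard to approximate MSCP on trees within $(1/\beta-\varepsilon)\ln n$.*

*Proof.* Take $(\mathcal B,r)$ from Lemma 2.5(i) and $(\mathcal A,t)$ from Theorem 3.1 with $a=2/\varepsilon$, both applied to the same formula. Put $M=\lceil3/\varepsilon\rceil$. For large $N$ we have $M|Y|\le N^2\le|U|^\varepsilon$, so $n\le|U|^{1+\varepsilon}$. If $\varphi$ is satisfiable, $t$ spiders suffice. Otherwise Lemma 2.3(ii) shows that the number of spiders needed is at least

$$\frac{\tau(\mathcal A)}{\beta+2\varepsilon}>\frac{1-\varepsilon}{(1+\varepsilon)(\beta+2\varepsilon)}\;t\ln n .$$

The coefficient tends to $1/\beta$ as $\varepsilon\to0$. □

The Exponential Time Hypothesis (ETH) is equivalent to the statement that 3SAT with $N$ clauses cannot be decided in time $2^{cN}$ for some constant $c>0$ [18]. The randomized ETH asserts the same for bounded-error algorithms.

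**Theorem 3.3.** *Fix $0<\gamma<1$ and $\varepsilon>0$. Under ETH, no deterministic algorithm approximates MSCP on trees within $(\rho(\gamma)-\varepsilon)\ln n$ in time $|I|^{O(n^\gamma)}$. Under the randomized ETH, no randomized algorithm does.*

*Proof.* Use Lemma 2.5 with a small error parameter $\eta$, and put $M=\lceil3/\eta\rceil$. Take $(\mathcal A,t)$ from part (ii). We treat the two terms of $\rho$ separately.

For the term $(1-2\gamma)/\beta$ we may assume $\gamma<1/2$. Choose $0<a<1/\gamma-2$, and take $(\mathcal B,r)$ from part (i). Then $n\le N^{2+a+o(1)}$. By Lemma 2.3, the optimum is at most $t$ if $\varphi$ is satisfiable. Otherwise it exceeds

$$\frac{(1-\eta)\,a\,t\ln N}{\beta+2\eta}\ \ge\ \frac{1-\eta}{\beta+2\eta}\Big(\frac a{2+a}-o(1)\Big)\,t\ln n. \tag{3.1}$$

As $\eta\to0$ and $a\to1/\gamma-2$, the coefficient of $t\ln n$ tends to $(1-2\gamma)/\beta$.

For the term $1-\gamma$, which is the Set Cover bound of [12], choose $0<a<1/\gamma-1$. Let $\mathcal B$ have one element and one set, and put $r=1$. Then $b\le1+\eta$ and $n\le N^{1+a+o(1)}$. The coefficient becomes $\frac{1-\eta}{1+\eta}\big(\frac a{1+a}-o(1)\big)$, which can be made arbitrarily close to $1-\gamma$.

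In both cases $|I|\le2^{\operatorname{polylog}N}$ and $n^\gamma\le N^{1-\Omega(1)}$. An algorithm as in the statement would therefore decide $\varphi$ in time $2^{o(N)}$. For a randomized algorithm, Markov's inequality and a constant number of repetitions give bounded error. □

In particular, $\rho(\gamma)>1/\ln2$ whenever $\gamma<(1-\beta/\ln2)/2=0.04402\ldots$. Under ETH, even time $|I|^{O(n^{0.044})}$ does not recover the ratio $\log_2n+1$.

### 3.2. Constructing the Linear Program

From now on $G$ is a tree, directed or not, and every group can be covered by some spider. Fix $0<\gamma<1$ and a rational $0<\varepsilon\le1/10$. We assume that $n$ is large in terms of these constants, since otherwise exhaustive search takes polynomial time. Put

$$K=\lceil n^\gamma\rceil,\qquad \kappa=n^{-\varepsilon},\qquad m_0=5/\varepsilon^2 .$$

A *branch* of a center $c$ is the set of vertices of one component of $G-c$ that are reachable from $c$, provided this set is nonempty. The terminal sets of the spiders centered at $c$ are exactly the sets obtained by taking at most one vertex from each branch.

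A *partial spider* $\alpha$ is such a set of at most $K+1$ vertices, labeled with its center $c\in C$. We write $\emptyset_c$ for the empty one. A branch $\ell$ of $c$ is *free* in $\alpha$ if it does not meet $\alpha$. For $v$ in a free branch, $\alpha+v$ is obtained by adding $v$.

For an integer $t$, the program LP$(t)$ has variables $p(\alpha)$ and $z_D(\alpha)$ for all partial spiders $\alpha$ and groups $D$. Its constraints are

$$\sum_{c\in C}p(\emptyset_c)=t,\qquad \sum_{c\in C}z_D(\emptyset_c)=1,\qquad 0\le z_D(\alpha)\le p(\alpha), \tag{3.2}$$

and, whenever $|\alpha|\le K$,

$$p(\alpha)=\sum_{v\in\ell}p(\alpha+v),\qquad z_D(\alpha)=\sum_{v\in\ell}z_D(\alpha+v)\qquad\text{for each free }\ell, \tag{3.3}$$

$$z_D(\alpha)\le\sum_{\ell\text{ free}}\ \sum_{v\in\ell\cap D}p(\alpha+v)\qquad\text{if }\alpha\cap D=\emptyset. \tag{3.4}$$

It can be solved in time $|I|^{O(K)}$.

**Lemma 3.4.** *If $t$ spiders cover $\mathfrak D$, then* LP$(t)$ *is feasible.*

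*Proof.* Extend each spider so that it has a terminal in every branch, and assign each group to one spider that covers it. Let $p(\alpha)$ count the spiders that have the center of $\alpha$ and whose terminals include $\alpha$. Let $z_D(\alpha)$ be 1 if the spider assigned to $D$ is among them, and 0 otherwise. These values satisfy (3.2)–(3.4). □

Fix a solution. For $|\alpha|\le K$ with $p(\alpha)>0$, a free branch $\ell$, and $v\in\ell$, define

$$x_{\alpha,\ell}(v)=\frac{p(\alpha+v)}{p(\alpha)},\qquad Z_D(\alpha)=\frac{z_D(\alpha)}{p(\alpha)}\in[0,1].$$

By (3.3), $x_{\alpha,\ell}$ is a probability distribution on $\ell$. By (3.4),

$$\sum_{\ell\text{ free}}x_{\alpha,\ell}(D)\ge Z_D(\alpha)\qquad\text{if }\alpha\cap D=\emptyset. \tag{3.5}$$

A *random completion* of $\alpha$ is the spider obtained by adding an independent sample from $x_{\alpha,\ell}$ for each free branch $\ell$.

### 3.3. Choosing the Remaining Legs

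The program lets us condition on only $K$ legs of each spider. The next lemma will choose the others. It relies on the theorem of Moser and Tardos [19], which we recall. Let bad events $E_D$ be determined by independent variables, and write $D'\sim D$ if $E_{D'}$ is another event sharing a variable with $E_D$. Suppose that numbers $w_D\in(0,1)$ satisfy

$$\Pr[E_D]\le w_D\prod_{D'\sim D}(1-w_{D'}). \tag{3.6}$$

Then resampling finds an outcome avoiding all bad events, in at most $\sum_Dw_D/(1-w_D)$ expected steps.

**Lemma 3.5.** *Let $(x_\ell)$ be a finite family of probability distributions on $V$. Consider at most $n$ groups $D$, with masses $m_D=\sum_\ell x_\ell(D)\ge m_0$ and weights $w_D\ge e^{-(1-4\varepsilon)m_D}$. Suppose that*

$$\sum_Dw_D\,x_\ell(D)\le\kappa^2\qquad\text{for every }\ell. \tag{3.7}$$

*Then, in expected polynomial time, one can choose a vertex from the support of each $x_\ell$ so that every group contains a chosen vertex.*

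*Proof.* Call $v$ *heavy* if $\sum_{D\ni v}w_D>\kappa$, and let $H$ be the set of heavy vertices. By (3.7), $x_\ell(H)\le\kappa$. Draw $q=\lceil4\ln n\rceil$ independent samples from each $x_\ell$. If one of them is heavy, call $\ell$ *frozen* and choose its first heavy sample. The indices are frozen independently, each with probability at most $q\kappa$. We distinguish two kinds of groups.

*First kind:* $\sum_\ell x_\ell(D\cap H)\ge1$. The index $\ell$ is frozen at a vertex of $D$ with probability at least $q(1-q\kappa)x_\ell(D\cap H)\ge(q/2)x_\ell(D\cap H)$. Hence the frozen choices all miss $D$ with probability at most $e^{-q/2}\le n^{-2}$.

*Second kind:* all other groups. Put $a_\ell=x_\ell(D\setminus H)$ and $a=\sum_\ell a_\ell$. Since $a\ge m_D-1$, we have $a\ge(1-\varepsilon)m_D$ and $a\ge4/\varepsilon^2$. The sum of $a_\ell$ over the frozen indices has mean at most $q\kappa a$. By the Chernoff bound, it exceeds $\varepsilon a$ with probability at most

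$$(eq\kappa/\varepsilon)^{\varepsilon a}\le n^{-\varepsilon^2a/2}\le n^{-2}.$$

Condition on a set of frozen indices for which this does not happen. The samples of the unfrozen indices remain independent, and each sample of $\ell$ lies in $D$ with probability at least $a_\ell$. Let $k_D$ be the number of these samples that lie in $D$. Its mean is at least $(1-\varepsilon)qa$. By the Chernoff bound again,

$$k_D\ge(1-\varepsilon)^2qa\ge(1-3\varepsilon)\,q\,m_D, \tag{3.8}$$

except with probability $\exp(-\varepsilon^2(1-\varepsilon)qa/2)\le n^{-2}$.

Thus, with probability at least $1-2/n$, the frozen choices meet all groups of the first kind and (3.8) holds for all groups of the second kind. Repeat the sampling until this happens.

Now let each unfrozen index choose one of its $q$ samples uniformly. For $D$ of the second kind, let $E_D$ be the event that these choices miss $D$. Then $\Pr[E_D]\le e^{-k_D/q}$.

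The event $E_D$ depends only on the unfrozen indices that have a sample in $D$. There are at most $k_D$ of these, each with $q$ samples, and none of those samples is heavy. Therefore $w_D\le\kappa\le1/2$ and $\sum_{D'\sim D}w_{D'}\le k_Dq\kappa$. Since $2q^2\kappa\le\varepsilon$ for large $n$,

$$\prod_{D'\sim D}(1-w_{D'})\ge e^{-2k_Dq\kappa}\ge e^{-\varepsilon k_D/q}.$$

By (3.8), we also have $w_D\ge e^{-(1-4\varepsilon)m_D}\ge e^{-(1-\varepsilon)k_D/q}$. These two bounds give (3.6), and the theorem of Moser and Tardos completes the proof. □

### 3.4. The Covering Algorithm

Algorithm 1 handles the main case, $t>K$. Fix a rational $\beta'\in[\beta-5\varepsilon,\beta-4\varepsilon]$, and put

$$\lambda=\max\Big\{\frac{1-\gamma}{1-\varepsilon},\ \frac{1-2\gamma+3\varepsilon}{\beta'}\Big\}\ln n,\qquad T=\lceil\lambda t\rceil,\qquad J=\lceil\ln(1/\varepsilon)\rceil. \tag{3.9}$$

The algorithm maintains partial spiders $\alpha_1,\dots,\alpha_T$, each either *open* or *closed*. A group is *pending* if it meets no $\alpha_i$ and is not covered by any spider output in step (3b). For $0\le\zeta\le1-\varepsilon$, define

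$$w_D(\zeta)=\begin{cases}\displaystyle\prod_{i\text{ open}}\big(1-\zeta Z_D(\alpha_i)\big)&\text{if $D$ is pending,}\\[2mm] 0&\text{otherwise.}\end{cases} \tag{3.10}$$

> **Algorithm TREE_COV$(G,C,\mathfrak D,t)$**
>
> (1) Solve LP$(t)$, and stop if it is infeasible.
>
> (2) Independently for $i=1,\dots,T$, draw a center $c$ with probability $p(\emptyset_c)/t$. Set $\alpha_i\leftarrow\emptyset_c$ and declare it open.
>
> (3) **While** some open $\alpha_i$ has a free branch $\ell$ with $\sum_Dw_D(\beta')\,x_{\alpha_i,\ell}(D)>\kappa^2$:
>
> &emsp;(a) draw $v$ from $x_{\alpha_i,\ell}$ and set $\alpha_i\leftarrow\alpha_i+v$;
>
> &emsp;(b) if $|\alpha_i|=K$, close $\alpha_i$ and **output** $J$ independent random completions of it.
>
> (4) For each pending $D$ with $\sum_{i\text{ open}}Z_D(\alpha_i)<m_0$, **output** one spider covering $D$.
>
> (5) Use Lemma 3.5 to complete the open $\alpha_i$ so that they cover the other pending groups, and **output** them.

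*Algorithm 1: The algorithm for MSCP on a tree when $t>K$.*

We first check that step (5) can be carried out.

**Lemma 3.6.** *If* LP$(t)$ *is feasible,* TREE_COV *outputs a cover of $\mathfrak D$ in expected time $|I|^{O(K)}$.*

*Proof.* The loop runs at most $TK$ times. In step (5), apply Lemma 3.5 to the distributions $x_{\alpha_i,\ell}$, over all open $\alpha_i$ and their free branches, with weights $w_D(\beta')$. Condition (3.7) holds because the loop has ended. By (3.5), every group left for step (5) has mass

$$m_D\ge\sum_{i\text{ open}}Z_D(\alpha_i)\ge m_0 .$$

Since $\beta'\le1-e^{-(1-4\varepsilon)}$, convexity gives $1-\beta'Z\ge e^{-(1-4\varepsilon)Z}$ for $Z\in[0,1]$. Hence $w_D(\beta')\ge e^{-(1-4\varepsilon)m_D}$, as required. □

It remains to count the spiders. The two terms in (3.9) control steps (4) and (3b), respectively.

**Lemma 3.7.** *If $t>K$, the expected number of spiders output by* TREE_COV *is at most $(\lambda+O(1))t$, where the constant depends only on $\varepsilon$.*

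*Proof.* By (3.2), after step (2) the values $Z_D(\alpha_1),\dots,Z_D(\alpha_T)$ are independent with mean $1/t$. At that moment,

$$\mathbb E\,w_D(\zeta)=(1-\zeta/t)^T\le e^{-\zeta\lambda}. \tag{3.11}$$

We claim that $w_D(\zeta)$ is a supermartingale during the loop. Step (3a) changes one factor in (3.10), and preserves its expectation by (3.3). It may also make $D$ cease to be pending, which only lowers $w_D(\zeta)$. Step (3b) removes a factor $1-\zeta Z$, where $Z=Z_D(\alpha_i)$. By (3.5), a pending group survives the $J$ completions with probability at most

$$e^{-JZ}\le\varepsilon^Z\le1-(1-\varepsilon)Z\le1-\zeta Z. \tag{3.12}$$

This proves the claim.

*Step (4).* By the middle inequality of (3.12), every group treated in this step has $w_D(1-\varepsilon)\ge\varepsilon^{m_0}$. By (3.11) and the claim, the expected number of such groups is at most

$$\varepsilon^{-m_0}\,n\,e^{-(1-\varepsilon)\lambda}\le\varepsilon^{-m_0}n^\gamma\le\varepsilon^{-m_0}t .$$

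*Step (3b).* Let $\Gamma_D\le1$ be the largest value that $w_D(\beta')$ takes. The maximal inequality for nonnegative supermartingales gives $\Pr[\Gamma_D\ge y]\le e^{-\beta'\lambda}/y$. Hence

$$\mathbb E\,\Gamma_D\le\int_0^1\min\{1,e^{-\beta'\lambda}/y\}\,dy\le(1+\lambda)e^{-\beta'\lambda}.$$

Let $R$ be the number of executions of step (3a). Credit each execution with the total weight $w_D(\beta')$, measured just before it, of the groups that contain the drawn vertex. By the loop condition, the conditional expectation of each credit exceeds $\kappa^2$. A group contributes a nonzero amount at most once, because it is no longer pending afterwards, and this amount is at most $\Gamma_D$. Therefore

$$\kappa^2\,\mathbb E R\le n(1+\lambda)e^{-\beta'\lambda}\le(1+\lambda)\,n^{2\gamma-3\varepsilon}. \tag{3.13}$$

Closing a partial spider takes $K$ executions. So the expected number of closed partial spiders is at most $\mathbb ER/K\le(1+\lambda)n^{\gamma-\varepsilon}$, which is at most $t$ for large $n$. Step (3b) thus outputs at most $Jt$ spiders in expectation.

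Finally, step (5) outputs at most $T\le\lambda t+1$ spiders. □

**Theorem 3.8.** *For all fixed $0<\gamma<1$ and $\varepsilon>0$, MSCP on trees has a randomized algorithm with ratio $(\rho(\gamma)+\varepsilon)\ln n+O(1)$ and running time $|I|^{O(n^\gamma)}$.*

*Proof.* We try every $t\le n$ and return the smallest cover found. It suffices to analyze the trial in which $t$ is the optimum.

If $t>K$, run TREE_COV. Lemmas 3.4, 3.6, and 3.7 give the ratio $\lambda+O(1)$, and $\lambda\le(\rho(\gamma)+O(\varepsilon))\ln n$.

If $t\le K$, try all lists of $t$ centers. For the centers of an optimal solution, $\lceil(1-\gamma)\ln n\rceil$ rounds of Lemma 2.1 leave at most $K$ groups uncovered. Another $t$ spiders with these centers can cover those groups. We find them by trying all ways, at most $(t|V|)^K$, of assigning a spider and a terminal to each remaining group. The ratio is at most $(1-\gamma)\ln n+2$.

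Rescaling $\varepsilon$ gives the statement. □

## 4. Final Comments

With one center, the two ratios of [1] can be lowered to those of Maximum Coverage and Set Cover. With free centers, unless P = NP, they must be raised to $1/(1-e^{-\beta})$ and $(1/\beta)\ln n$.

A smaller change to the model already has this effect. In the undirected tree of Section 2.1, each spider of Lemma 2.3(i) can be given one more leg, ending at $s$. All three lower bounds therefore persist if every spider must contain the distinguished vertex $s$ but need not be centered there. This is the setting of a single source that may split each signal at one switch of its choice.

The polynomial-time thresholds hold for arbitrary digraphs, whereas Theorem 3.8 is proved only for trees. Its proof chooses terminals in different branches independently, which is not possible when legs compete for arcs. We leave open whether the coefficient $\rho(\gamma)$ can be attained on all digraphs.
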